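# Optimal strong uniform rates for kernel conditional quantile estimation under arbitrarily heavy left-truncation and strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate conditional quantiles from randomly left-truncated observations whose strong mixing coefficients are $O(n^{-\nu})$, with $\nu>1$. The probability of observing a response may vanish arbitrarily fast in the lower tail. For a trimmed form of the usual kernel estimator we obtain an almost sure rate, uniform in the covariate and in the quantile level. A minimax lower bound matches this rate up to a constant for independent data, and up to a power of $\log n$ for mixing data. When the severity of the truncation is described by a power $\theta\in[0,1)$, the optimal exponent has three regimes, and the classical rate is attainable if and only if $\theta+1/\nu\le 1/2$. In the case $\theta=0$ studied by Ould-Saïd, Yahia and Necir, this replaces the requirement $\nu>31/4$ by the sharp condition $\nu\ge2$.

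**Keywords and phrases:** Conditional quantile · Kernel estimator · Minimax rate · Strong mixing · Trimming · Truncated data.

**Mathematics Subject Classification:** 62G05 · 62G20 · 62C20.

## 1. Introduction

Let $\mathcal X$ be a real covariate with density $v$, let $\mathcal Y$ be a response, and let $\mathcal T$ be independent of $(\mathcal X,\mathcal Y)$. The distribution functions (df) $F$ of $\mathcal Y$ and $G$ of $\mathcal T$ are continuous and unknown. In the left-truncation model a triple is recorded only when $\mathcal Y\ge\mathcal T$, an event of probability $\mu$. Write $a_F,b_F$ and $a_G,b_G$ for the endpoints, possibly infinite, of the two supports. We assume $a_G\le a_F$, since otherwise $F$ is not identifiable (Woodroofe [19]). With $F(y|x)$ the conditional df of $\mathcal Y$, put
$$F_1(x,y)=v(x)F(y|x),\qquad q_p(x)=\inf\{y:F(y|x)\ge p\}.$$

The observations $Z_i=(X_i,Y_i,T_i)$ form a stationary sequence. Their common law $P$ is that of $(\mathcal X,\mathcal Y,\mathcal T)$ given $\mathcal Y\ge\mathcal T$. The symbols $\mathbb P,\mathbb E$ refer to the population, and $\mathbf P,\mathbf E$ to the observed sequence.

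**Definition 1.1.** *The strong mixing coefficient $\alpha(j)$ is the supremum of $|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|$ over $l\ge1$, $A\in\sigma(Z_i,\,i\le l)$ and $A'\in\sigma(Z_i,\,i\ge l+j)$.*

Lemdani, Ould-Saïd and Poulin [10] introduced a kernel estimator $q_{p,n}$ for independent truncated data. Ould-Saïd, Yahia and Necir [15] allowed $\alpha(j)=O(j^{-\nu})$ and obtained, on a compact set $\Omega$,
$$\sup_{x\in\Omega}|q_{p,n}(x)-q_p(x)|=O\Big(\sqrt{\frac{\log n}{nh}}+h^2\Big)\quad\text{a.s.}\tag{1}$$
They need $a_G<a_F$ and $\nu>6$. Their conditions admit the best bandwidth $h=(\log n/n)^{1/5}$ only if $\nu>31/4$. Later work treats auxiliary information (Liang and de Uña-Álvarez [11]), functional covariates (Helal and Ould-Saïd [7]), recursive estimators (Benziadi and Bouazza [1]) and additional censoring (Chemerik and Guessoum [3]).

To our knowledge, the uniform rates in this literature all rest on $a_G<a_F$, which makes the weights $1/G(Y_i)$ bounded. This excludes Gaussian variables, and lifetimes whose support starts where that of the entry times does. The case $a_G=a_F$ has been studied for independent data without smoothing, by Chen, Chao and Lo [4] and by Stute and Wang [17]. General results for mixing data, such as those of Hansen [6] and of Dedecker, Kroll, Merlevède and Wendler [5], need faster mixing and finite variances. Here the weights may have no moment beyond the first, and they must be estimated where the risk sets are small.

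Our aim is to find the best uniform rate when only $a_G\le a_F$ and $\nu>1$ are assumed. Theorem 3.1 gives an almost sure rate for every degree of truncation, and Theorem 3.2 gives the minimax lower bound. Corollary 3.1 extends (1) to $\nu\ge2$, and Corollary 3.2 gives the optimal exponents. For mixing data outside the classical regime, a logarithmic gap remains between our two bounds.

Several ideas are borrowed. Modifying the product-limit estimator where the risk sets are small goes back to [19] and to Lai and Ying [9]. Trimming, and the slow rates caused by unbounded inverse probability weights, are familiar for scalar parameters: see Khan and Tamer [8], Ma and Wang [13], and Mehrabi and Wager [14]. From Rio [16] we take the quantile form of the covariance bound, and the use of dyadic partitions and random signs under strong mixing. The value $\nu=2$ already appears in sufficient conditions for the pointwise variance of density estimators (Bosq [2]).

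Section 2 defines the estimator and Section 3 states the results. Section 4 concerns prediction. All proofs are in Section 5.

## 2. Definition of the estimator

Let $P_n$ be the empirical law of $Z_1,\dots,Z_n$, and write $Pf=\int f\,dP$. Let $F^*,G^*$ be the dfs of $Y,T$ under $P$, and let $G_n^*$ be the empirical df of the $T_i$. Put
$$w=\mu/G,\qquad R(t)=P(T\le t\le Y),\qquad R_n(t)=P_n(T\le t\le Y).$$
The model gives, for measurable $\phi\ge0$,
$$P[w(Y)\phi(X,Y)]=\mathbb E\phi(\mathcal X,\mathcal Y),\qquad R=\frac{G(1-F)}{\mu},\qquad dG^*=\frac{1-F}{\mu}\,dG.\tag{2}$$

Fix a bandwidth $h$ and an integer $1\le k\le n$. We use two cut-offs.

- $y^-$ is the smallest $y$ such that some closed interval $I$ of length $h$ satisfies $\#\{i:X_i\in I,\ Y_i\le y\}\ge k$. It is $+\infty$ if there is no such $y$.
- $y^+$ is the $k$-th largest of $Y_1,\dots,Y_n$.

Define
$$\hat G_n(y)=\prod_{j:\ y<T_j\le y^+}\Big(1-\frac1{nR_n(T_j)}\Big),\qquad W_i=\frac{\mathbf 1\{y^-\le Y_i\le y^+\}}{\hat G_n(Y_i)},$$
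where a ratio with zero denominator is $0$. For a kernel $K$, a df $H$ and a second bandwidth $b\ge0$, set
$$\hat F_n(y|x)=\frac{\sum_iW_iK\big(\frac{x-X_i}h\big)H\big(\frac{y-Y_i}b\big)}{\sum_iW_iK\big(\frac{x-X_i}h\big)},\qquad \hat q_{p,n}(x)=\inf\{y:\hat F_n(y|x)\ge p\}.$$
When $b=0$, the factor $H(\cdot)$ means $\mathbf 1\{Y_i\le y\}$.

For $k=1$ nothing is trimmed, and $\hat G_n$ is the Lynden-Bell estimator $G_n$ [12]. If also $b=h$, then $\hat q_{p,n}$ is the estimator $q_{p,n}$ of [10, 15].

## 3. Assumptions and main results

Fix $s>1$, $M\ge1$, levels $0<p_0\le p_1<1$, and a nondegenerate compact interval $\Omega$. The value $\nu=\infty$ stands for independent data, with $1/\infty=0$. The observed counterpart of $F_1$ is
$$F_1^*(x,y)=\mu^{-1}\int_{-\infty}^yG(t)\,F_1(x,dt).$$

**(K1)** $K$ is a difference of two bounded, integrable, nonnegative functions, each nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Also $\int K=1$, $\int|u|^s|K(u)|du<\infty$, and $\int u^jK(u)du=0$ for integers $1\le j<s$.

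**(K2)** $H$ is the df of a compactly supported law with mean zero.

**(M)** If $\nu=\infty$, the $Z_i$ are independent. If $1<\nu<\infty$, then for all $j\ge1$ we have $\alpha(j)\le Mj^{-\nu}$, and $(X_1,X_{1+j})$ has a density bounded by $M$.

**(D1)** For each $y\le+\infty$, the derivatives of $F_1(\cdot,y)$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$ on $\mathbb R$. The last one is Hölder with exponent $s+1-\lceil s\rceil$ and constant $M$. Moreover $v\ge1/M$ on $\Omega$, and $\mu\ge1/M$.

**(D2)** For $x\in\Omega$ and $p\in[p_0,p_1]$, the function $F(\cdot|x)$ has an $M$-Lipschitz derivative, bounded below by $1/M$, on $\{y:|y-q_p(x)|\le1/M\}$.

**(G)** For all $x,y$,
$$F_1(x,y)\le M\,\Psi\big(F_1^*(x,y)\big),\qquad \Psi(u)=\int_0^uQ,$$
where the probability density $Q$ is continuous, positive and nonincreasing on $(0,1]$, and zero elsewhere.

**(H)** $h\to0$, $0\le b\le h^{s/2}$, and $\delta:=k/(nh)\to0$. Moreover
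$$k\ge n^{1/(\nu+1)}\log^5n\quad(\nu<\infty),\qquad k\ge C_0\log n\quad(\nu=\infty),$$
where $C_0$ depends only on $M$ and is specified in Section 5.

Let $\mathcal P$ be the class of models satisfying (M), (D) and (G), with $Q$ and all constants fixed.

**Remark 3.1.** Condition (G) measures the severity of the truncation but does not restrict it. Under (D1) it always holds for some $Q$, after enlarging $M$.

Indeed, $F_1(\cdot,t)$ is nonnegative and $M$-Lipschitz with integral $F(t)$, so it is at most $\sqrt{MF(t)}$. Hence $F_1\le\Phi(F_1^*)$, where
$$\Phi(u)=\inf_{t>a_G}\big\{\sqrt{MF(t)}+u\,w(t)\big\}.$$
This function is concave and nondecreasing, with $\Phi(0+)=0$. It suffices to take $Q(u)$ proportional to $1+\{\Phi(u)-\Phi(u/2)\}/u$, which is at least $\Phi'(u)/2$.

**Remark 3.2.** If $a_G<a_F$, one can take $\Psi(u)=u$ on $[0,1]$. If $G(y)\ge cF_1(x,y)^\kappa$ for all $x,y$, then $F_1^*\ge c'F_1^{1+\kappa}$, and one can take $\Psi(u)=u^{1-\theta}$ with $\theta=\kappa/(1+\kappa)$. For nondegenerate Gaussian $(\mathcal X,\mathcal Y,\mathcal T)$, this allows any $\theta<1$ larger than $\operatorname{Var}\mathcal Y/(\operatorname{Var}\mathcal Y+\operatorname{Var}\mathcal T)$.

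**Remark 3.3.** Unlike [15], we need no density for $(X_i,Y_i,X_j,Y_j)$ and no condition on $b_G$. Condition (K1) replaces the Hölder condition on $K$ used there. It allows Gaussian kernels and compactly supported kernels of bounded variation. Conditions (D) are the smoothness and positivity requirements, in uniform form, that control the bias and allow the df to be inverted.

To state the rate, average $Q$ over $(0,\delta]$:
$$Q_\delta(u)=\Psi(\delta)/\delta\quad(0<u\le\delta),\qquad Q_\delta(u)=Q(u)\quad(u>\delta).$$
Then put
$$V=\int_0^1Q_\delta^2(u)\,du+\int_0^h\frac{Q_\delta^2(u)}{(hu)^{1/\nu}}\,du,\qquad \rho_n(h)=\Psi(\delta)+\sqrt{\frac{V\log n}{nh}}.\tag{3}$$
Under (H), $\rho_n(h)\to0$ whatever $Q$ is; see (6). In the next two statements $C$ depends only on $s,\nu,M,K,H$.

**Proposition 3.1.** *Assume (K), (M), (D), (G) and (H), with $b=0$. Almost surely, for all large $n$,*
$$\sup_{x\in\Omega}\ \sup_{y\in\mathbb R}|\hat F_n(y|x)-F(y|x)|\le C\{\rho_n(h)+h^s\}.$$

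**Theorem 3.1.** *Assume (K), (M), (D), (G) and (H). Almost surely, for all large $n$,*
$$\sup_{p_0\le p\le p_1}\ \sup_{x\in\Omega}|\hat q_{p,n}(x)-q_p(x)|\le C\{\rho_n(h)+h^s\}.$$
*The probability that this fails for some $n\ge n_0$ is $O(1/\log n_0)$, uniformly over $\mathcal P$.*

For the converse, fix $p\in[p_0,p_1]$. Call $r_n$ a *lower rate* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde q}\ \sup_{\mathcal P}\ \mathbf P\Big(\sup_{x\in\Omega}|\tilde q(x)-q_p(x)|\ge c\,r_n\Big)>0,$$
where $\tilde q$ ranges over all estimators based on $Z_1,\dots,Z_n$.

**Theorem 3.2.** *Fix $s,\nu,Q,\Omega,p_0,p_1$, and let $M$ be large enough. Let $k$ be the smallest integer allowed in (H). Let $h$ satisfy (H) and $h\le n^{-\eta}$ for some $\eta>0$. Then*
$$\min\{h^s,\rho_n(h)\}\quad(\nu=\infty),\qquad \min\{h^s,\rho_n(h)/\log^5n\}\quad(\nu<\infty)$$
*is a lower rate. For every $\nu$, so is $(\log n/n)^{s/(2s+1)}$. These bounds hold even if $G$ is known.*

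Suppose that $\Psi(u)=O(u^\beta)$ for some $\beta>0$, and choose $h$ so that $h^s=\rho_n(h)$. By (6), both theorems apply to this bandwidth. Thus $\hat q_{p,n}$ is rate optimal for independent data, and optimal within a factor $\log^5n$ for mixing data.

We next specialize to the setting of [15].

**Corollary 3.1.** *Assume (K), (M) and (D), with $s=2$, $2\le\nu<\infty$ and $a_G<a_F$. Let $k$ be minimal in (H), and let*
$$b=h\to0,\qquad h\ge n^{-(\nu-1)/(\nu+1)}\log^9n.$$
*Then $\hat q_{p,n}$ satisfies (1), uniformly in $p\in[p_0,p_1]$. So does the untrimmed estimator $q_{p,n}$, along those $n$ for which $G_n(a_F)>0$. If $b_G<b_F$, these include all large $n$, almost surely.*

This range of bandwidths contains the one in [15]. The positivity of $G_n(a_F)$ is also used there, in the proof of Lemma 5.3.

**Corollary 3.2.** *Let $\Psi(u)=u^{1-\theta}$ on $[0,1]$, with $0\le\theta<1$, and let $M$ be large enough.*

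*(i) For independent data, the minimax rate over $\mathcal P$ is*
$$\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}\ \text{ if }\theta<\tfrac12,\qquad \Big(\frac{\log^2 n}n\Big)^{\frac s{2s+1}}\ \text{ if }\theta=\tfrac12,\qquad \Big(\frac{\log n}n\Big)^{\frac{s(1-\theta)}{s+1-\theta}}\ \text{ if }\theta>\tfrac12.$$

*(ii) For $1<\nu<\infty$, it is $n^{-r}$ up to a power of $\log n$, where*
$$r=\begin{cases}\dfrac s{2s+1}&\text{if }\ \theta\le\frac12-\frac1\nu,\\[3mm] \dfrac s{2(s+\theta+1/\nu)}&\text{if }\ \frac12-\frac1\nu<\theta\le\frac12-\frac1{2\nu},\\[3mm] \dfrac\nu{\nu+1}\cdot\dfrac{s(1-\theta)}{s+1-\theta}&\text{if }\ \theta>\frac12-\frac1{2\nu}.\end{cases}$$
*In the first case the rate is exactly $(\log n/n)^{s/(2s+1)}$. This classical rate is therefore attainable if and only if $\theta+1/\nu\le1/2$.*

*In every case the upper bound is attained almost surely by $\hat q_{p,n}$, with suitable $h$ and $k$.*

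For $s=2$, $\theta=0$ and $1<\nu<2$, the exponent is $\nu/(2\nu+1)<2/5$. So no estimator allows the condition $\nu\ge2$ of Corollary 3.1 to be weakened.

## 4. Applications to prediction

For a new member of the untruncated population with covariate $x$, the estimated quantiles give the prediction interval $(\hat q_{p,n}(x),\hat q_{p',n}(x)]$. Its conditional coverage is controlled however heavy the truncation is.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, almost surely,*
$$\sup_{p_0\le p\le p'\le p_1}\ \sup_{x\in\Omega}\big|F(\hat q_{p',n}(x)|x)-F(\hat q_{p,n}(x)|x)-(p'-p)\big|=O(\rho_n(h)+h^s).$$
*If $p_0\le1/2\le p_1$, the same bound holds for the error $|\hat q_{1/2,n}(X_{n+1})-q_{1/2}(X_{n+1})|\,\mathbf 1\{X_{n+1}\in\Omega\}$ of the median predictor.*

This follows from Theorem 3.1, because the Lipschitz densities in (D2) are uniformly bounded.

## 5. Proofs

The constants $c,C>0$ may change from line to line, and $n$ is large. Write $\rho=\rho_n(h)$ and
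$$L=\log n,\qquad \varepsilon=\sqrt{L/n},\qquad \tau=\frac{1+1/\nu}2\in[\tfrac12,1),\qquad m=\begin{cases}n^{-\nu/(\nu+1)}L^4&(\nu<\infty),\\ L/n&(\nu=\infty).\end{cases}$$
Then
$$\varepsilon\le m^\tau,\qquad h\delta\ge Lm\quad(\nu<\infty),\qquad h\delta\ge C_0m\quad(\nu=\infty).\tag{4}$$

By concavity, $\Psi(u)/u$ is nonincreasing and $\Psi(u)\ge u$ on $[0,1]$. The function $Q_\delta$ is a nonincreasing probability density, with primitive $\min\{u\Psi(\delta)/\delta,\Psi(u)\}$. Hence $\int_0^hQ_\delta^2\ge h\int_0^1Q_\delta^2\ge h$. This gives $V\ge1+h^{1-2/\nu}$, and so
$$h\rho\ge h\delta+\varepsilon\max\{h^{1/2},h^{1-1/\nu}\}.\tag{5}$$
In the other direction, $\int Q_\delta(u)u^{-1/\nu}du\le C\delta^{-1/\nu}$, so $V\le C(h\delta)^{-1/\nu}\Psi(\delta)/\delta$. Since $\varepsilon^2\le(h\delta)^{1+1/\nu}$ by (4),
$$\Psi(\delta)\le\rho\le C\sqrt{\Psi(\delta)}.\tag{6}$$

The first lemma is a Bernstein inequality over rectangles. Its mixing term is not multiplied by the number of rectangles, and this is what allows every $\nu>1$.

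**Lemma 5.1.** *Let $N=2^d\ge4$, and let $1\le\ell\le N$ be an integer. Let $\xi,\xi'$ be real functions of $Z$ with continuous laws, and let $g$ be a function of $Z$ with $0\le g\le B$. For intervals $I,J$ put*
$$f=g\,\mathbf 1\{\xi\in I,\ \xi'\in J\},\qquad \sigma^2(f)=\ell^{-1}\operatorname{Var}\sum_{i\le\ell}f(Z_i).$$
*Outside an event of probability at most $C\{N^{-1}+d^3N\alpha(\ell)/\ell\}$, we have, for all $I,J$,*
$$\max_{n\le N}\ n|P_nf-Pf|\le C\{\sigma(f)\sqrt{Nd}+B\ell d\}.$$
*The constant $C$ is absolute.*

**Proof.** We may take $B=1$. Cut each of the two axes into $N$ consecutive cells of probability $1/N$. Let $\mathcal F$ consist of those $f$ for which $I$ and $J$ are unions of cells, so that $|\mathcal F|\le N^4$.

Grouping the cells dyadically on each axis gives $(d+1)^2$ partitions $\mathcal D_a$ of the plane. Each grid rectangle is a disjoint union of dyadic rectangles, with at most four from each partition. Attach independent symmetric signs $\omega_D$ to the dyadic rectangles, and set
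$$\phi_{a,\omega}=g\sum_{D\in\mathcal D_a}\omega_D\mathbf 1_D(\xi,\xi').$$
For $D\in\mathcal D_a$ we have $g\mathbf 1_D=E_\omega[\omega_D\phi_{a,\omega}]$. Every $f\in\mathcal F$ can therefore be written as
$$f=\sum_aE_\omega[c_{f,a}(\omega)\phi_{a,\omega}],\qquad |c_{f,a}|\le4,\quad|\phi_{a,\omega}|\le1,\tag{7}$$
where the functions $\phi_{a,\omega}$ do not depend on $f$.

Let $U_j(f)=\ell^{-1}\sum_{(j-1)\ell<i\le j\ell}\{f(Z_i)-Pf\}$. Let $\mathbf E_j$ denote conditional expectation given $(Z_i)_{i\le(j-2)\ell}$. For a bounded function $\zeta$ of the $j$-th block, the covariance inequality for bounded variables gives
$$\mathbf E|\mathbf E_j\zeta-\mathbf E\zeta|\le4\|\zeta\|_\infty\alpha(\ell).$$
Apply this to $U_j(\phi_{a,\omega})$ and to $U_j(\phi_{a,\omega})U_j(\phi_{a',\omega'})$. By (7), the variable
$$\Delta_j=\max_{f\in\mathcal F}|\mathbf E_jU_j(f)|+\max_{f\in\mathcal F}|\mathbf E_jU_j(f)^2-\mathbf EU_j(f)^2|$$
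satisfies $\mathbf E\Delta_j\le Cd^4\alpha(\ell)$. By Markov's inequality, $\sum_{j\le N/\ell}\Delta_j\le d$ outside an event of probability at most $Cd^3N\alpha(\ell)/\ell$.

Let $f\in\mathcal F$ and $|\lambda|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbf E_je^{\lambda U_j(f)}\le\exp\{\lambda^2\sigma^2(f)/\ell+\Delta_j\}.$$
Along the indices $j$ of one parity, $\exp\sum_j\{\lambda U_j(f)-\lambda^2\sigma^2(f)/\ell-\Delta_j\}$ is therefore a nonnegative supermartingale. The probability that it ever exceeds $N^5$ is at most $N^{-5}$.

Take $\lambda=\pm\min\{1,\ell\sqrt{d/N}/\sigma(f)\}$, and use a union bound over $f$, the sign and the parity. Outside a further event of probability $4/N$, all partial sums of the $\ell U_j(f)$, $j\le N/\ell$, are bounded in absolute value by
$$C\{\ell d/|\lambda|+|\lambda|N\sigma^2(f)/\ell\}\le C\{\ell d+\sigma(f)\sqrt{Nd}\}.$$
An incomplete block adds at most $\ell$.

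A general $f$ lies between two members $f_-\le f_+$ of $\mathcal F$ with $P(f_+-f_-)\le4/N$. Since $\sigma(f_\pm)\le\sigma(f)+2\sqrt{\ell/N}$, the bound extends to $f$. ∎

We now record what (G) says about the weights. If $I$ has length $h$ and $A\subset\{X\in I\}$, then
$$P[w(Y)\mathbf 1_A]\le Mh\,\Psi(PA/h).\tag{8}$$
For $A=\{X\in I,Y\le y\}$, this follows from (2), (G) and Jensen's inequality. Because $w$ is nonincreasing and $F^*$ is continuous, sets of this form maximize the left side for a given value of $PA$.

From now on, $B$ is the least power of $2$ that is at least $3M\Psi(\delta)/\delta$. By (4),
$$mB\le Ch\Psi(\delta).\tag{9}$$
For intervals $I,J$ with $|I|\le h$, consider
$$f=(w(Y)\wedge B)\,\mathbf 1\{X\in I,\ Y\in J\}.\tag{10}$$
Let $f^\downarrow$ be the nonincreasing rearrangement of $f$ under $P$, and put $\bar f(u)=f^\downarrow(hu)$ for $u>0$. By (8),
$$\int_0^u\bar f\le\min\{Bu,M\Psi(u)\}\le6M\int_0^uQ_\delta\qquad(u>0).$$
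By Hardy's lemma, such an inequality between primitives persists after integration against any nonincreasing function $\chi\ge0$. Using it first with $\bar f\chi$ and then with $Q_\delta\chi$, we obtain
$$\int_0^\infty\bar f^{\,2}\chi\le36M^2\int_0^1Q_\delta^2\,\chi.\tag{11}$$

**Lemma 5.2.** *Outside an event of probability $O(1/\log n_0)$, uniformly over $\mathcal P$, the following hold for all $n\ge n_0$.*

*(i) For every set $A=\{X\in I,Y\in J\}$ or $A=\{T\in I,Y\in J\}$, with $I,J$ arbitrary intervals,*
$$|P_nA-PA|\le C\{\varepsilon(PA)^{1-\tau}+m\}\le\tfrac12PA+C_1m.\tag{12}$$
*The constant $C_1\ge1$ is absolute when $\nu=\infty$.*

*(ii) For every $f$ of the form (10), $|P_nf-Pf|\le Ch\rho$.*

**Proof.** For $N/2<n\le N=2^d$, take $\ell=\lceil N^{1/(\nu+1)}d^3\rceil$ if $\nu<\infty$, and $\ell=1$ otherwise. Apply Lemma 5.1 with $g=1$, and with $g=w\wedge2^j$ for $0\le j\le2d$. These values include $B$, since $B\le6Mn$. The total exceptional probability is $O(d^{-2})$, and summing over $d\ge\log_2n_0$ gives $O(1/\log n_0)$. Off the exceptional event, all the functions concerned satisfy
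$$|P_nf-Pf|\le C\{\sigma(f)\varepsilon+\|g\|_\infty m\}.$$

For an indicator and $\nu<\infty$,
$$\sigma^2(\mathbf 1_A)\le PA+2\sum_{j\ge1}\min\{PA,Mj^{-\nu}\}\le C(PA)^{2-2\tau}.$$
For $\nu=\infty$, $\sigma^2(\mathbf 1_A)\le PA$. This gives the first inequality in (12). The second follows from $\varepsilon\le m^\tau$ and Young's inequality.

Now let $f$ be as in (10), with $\nu<\infty$. For $t,t'>0$, the covariance of $\mathbf 1\{f(Z_1)>t\}$ and $\mathbf 1\{f(Z_{1+j})>t'\}$ is at most
$$\min\{Mj^{-\nu},\ Mh^2,\ P(f>t),\ P(f>t')\}.$$
Integrating in $t,t'$ and using the monotonicity of $f^\downarrow$,
$$\operatorname{Cov}(f(Z_1),f(Z_{1+j}))\le\int_0^{M\min(j^{-\nu},h^2)}(f^\downarrow)^2\le M\int_0^{\min(j^{-\nu},h^2)}(f^\downarrow)^2.$$
Summing over $j$ and applying (11) gives
$$\sigma^2(f)\le h\int_0^\infty\bar f^{\,2}+2Mh\int_0^h\bar f^{\,2}(u)(hu)^{-1/\nu}du\le ChV.$$
For $\nu=\infty$ only the first term occurs. Part (ii) now follows from (9). ∎

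We set $C_0=24MC_1$, with $C_1$ the absolute constant of the independent case. Then $h\delta\ge24MC_1m$ for large $n$, for every $\nu$. The rest of the proof of the upper bounds is deterministic, and takes place on the event of Lemma 5.2. For the sets in (12),
$$P_nA\le h\delta\ \Rightarrow\ PA\le3h\delta,\qquad\quad P_nA\ge h\delta\ \Rightarrow\ PA\ge h\delta/3.\tag{13}$$

The next lemma shows that the cut-offs remove the large weights and little population mass.

**Lemma 5.3.** *We have $y^-<\infty$ and*
$$w(y^-)\le B,\qquad F^*(y^-)\ge h\delta/3,\qquad h\delta/3\le1-F^*(y^+)\le3h\delta.$$
*Moreover, for every interval $I$ with $|I|\le h$,*
$$\mathbb P(\mathcal X\in I,\ \mathcal Y\notin[y^-,y^+])\le6Mh\Psi(\delta).$$

**Proof.** Recall that $h\delta=k/n$. Take $I\subset\Omega$ of length $h$. By (D1) and (8), $\Psi(P(X\in I)/h)\ge M^{-2}>\Psi(3\delta)$. By (13), $I$ contains more than $k$ of the $X_i$, so $y^-<\infty$.

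By definition, some set $A=\{X\in I,Y\le y^-\}$ with $|I|=h$ has $P_nA\ge h\delta$. Hence $F^*(y^-)\ge PA\ge h\delta/3$, and (8) gives
$$w(y^-)\le\frac{P[w(Y)\mathbf 1_A]}{PA}\le M\frac{\Psi(\delta/3)}{\delta/3}\le B.$$
The bounds on $F^*(y^+)$ follow from (13) and $P_n(Y>y^+)<h\delta\le P_n(Y\ge y^+)$.

Finally, for any $I$ of length $h$, the sets $\{X\in I,Y<y^-\}$ and $\{X\in I,Y>y^+\}$ each have empirical measure less than $h\delta$. Apply (13), (8) and (2) to each of them. ∎

We turn to the product-limit estimator. Choose $y_0$ with $G(y_0)=\mu/2$. Since $\mu=\int G\,dF$, we have $1-F(y_0)\ge\mu/2$. Define
$$S(t)=\begin{cases}G(t),&t\le y_0,\\1-F(t),&t>y_0,\end{cases}\qquad\quad \mathcal E(z)=\varepsilon z^{-\tau}+\frac mz.$$
By (2), $S/2\le R\le MS$, and
$$F^*\le G^*\le MS\ \text{ on }(-\infty,y_0],\qquad 1-G^*\le1-F^*\le MS\ \text{ on }(y_0,\infty).\tag{14}$$
Also $1-F^*(y_0)\ge R(y_0)\ge\mu/4$, so $y_0<y^+$ for large $n$. By (14) and Lemma 5.3,
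$$J^*=\{y\le y^+:\ S(y)\ge h\delta/(3M)\}$$
is an interval containing both $[y_0,y^+]$ and $[y^-,y^+]$.

**Lemma 5.4.** *Put $\gamma_n=2\hat G_n(y_0)$. Then $\hat G_n>0$ on $J^*$, and*
$$\Big|\frac{\gamma_n}{\hat G_n(y)}-w(y)\Big|\le C\,w(y)\,\mathcal E(S(y)),\qquad y\in J^*.$$

**Proof.** On $J^*$ we have $R\ge h\delta/(6M)\ge4C_1m$. From (4), (12) and (14) we get, on $J^*$,
$$R_n\ge R/4\ge2/n,\qquad \mathcal E(S)\le C,\qquad |R_n-R|+|G_n^*-G^*|\le CS\,\mathcal E(S).$$
In particular $\hat G_n>0$ there.

Fix $y\in J^*$ and let $J_y=(y\wedge y_0,\,y\vee y_0]$. On this interval $S\ge S(y)$. We use $dG/G=dG^*/R$, and $|\log(1-x)+x|\le x^2$ for $0\le x\le1/2$. They give
$$\Big|\log\frac{\hat G_n(y)}{\hat G_n(y_0)}-\log\frac{G(y)}{G(y_0)}\Big|\le\int_{J_y}\Big(\frac1{nR_n^2}+\Big|\frac1{R_n}-\frac1R\Big|\Big)dG_n^*+\Big|\int_{J_y}\frac{d(G_n^*-G^*)}R\Big|.\tag{15}$$

The first integrand is at most $C\mathcal E(S)/S$. The set $\{S\le z\}$ is a union of two half-lines, each of $G^*$-measure at most $Mz$. So (12) gives $P_n(S(T)\le z)\le Cz$ for $z\ge S(y)$. Splitting $J_y$ according to $2^jS(y)\le S<2^{j+1}S(y)$, we bound the first integral by
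$$C\sum_{j\ge0}\mathcal E(2^jS(y))\le C\mathcal E(S(y)).$$

In the second term we integrate by parts. The boundary terms are at most $C\mathcal E(S(y))$. The remaining integral is at most
$$C\int_{J_y}\mathcal E(S)\frac{|dR|}R\le C\int_{J_y}\mathcal E(S)\Big(\frac{dG}G+\frac{dF}{1-F}\Big).$$
On $J_y$, one of the last two measures equals $|dS|/S$. It contributes at most $\int_{S(y)}^\infty\mathcal E(z)\,dz/z\le2\mathcal E(S(y))$. The other has total mass at most $\log(2/\mu)$.

Thus (15) is at most $C\mathcal E(S(y))$. This quantity is bounded, so exponentiation gives the result. ∎

The relative error in Lemma 5.4 need not be small near the cut-offs. Its average over a window is small, however.

**Lemma 5.5.** *For every interval $I$ with $|I|\le h$,*
$$P_n\big[w(Y)\,\mathcal E(S(Y))\,\mathbf 1\{X\in I,\ y^-\le Y\le y^+\}\big]\le Ch\rho.$$

**Proof.** *Observations with $Y\le y_0$.* Let $f=(w(Y)\wedge B)\mathbf 1\{X\in I\}$. Here $S=\mu/w$, and $w\le B$ by Lemma 5.3. So these observations contribute at most
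$$M\{\varepsilon P_nf^{1+\tau}+mP_nf^2\}.$$
By (9) and Lemma 5.2(ii), $mP_nf^2\le mB\,P_nf\le Ch\Psi(\delta)$.

The sets $\{f>t\}$ are rectangles. Integrating (12) over $t\in(0,B)$ therefore gives
$$\varepsilon P_nf^{1+\tau}\le\tfrac32\varepsilon Pf^{1+\tau}+C_1\varepsilon mB^{1+\tau}.$$
The last term is at most $C(mB)^{1+\tau}\le Ch\Psi(\delta)$.

For the other term, note that $u\bar f(u)\le\int\bar f\le M$. By the Cauchy–Schwarz inequality and (11),
$$\Big(\int\bar f^{\,1+\tau}\Big)^2\le\int\bar f^{\,2}u^{-1/\nu}du\ \int\bar f\,(u\bar f)^{1/\nu}du\le C\int_0^1Q_\delta^2u^{-1/\nu}du\le\frac Ch\int_0^hQ_\delta^2u^{-1/\nu}du\le\frac{CV}h.$$
Hence $\varepsilon Pf^{1+\tau}=\varepsilon h\int\bar f^{\,1+\tau}\le Ch\rho$.

*Observations with $Y>y_0$.* Here $w\le2$. The function $v-F_1(\cdot,y)$ is nonnegative and $2M$-Lipschitz, with integral $1-F(y)$. It is therefore at most $\sqrt{2M(1-F(y))}$. Using $P\le M\,\mathbb P$ and (12), we obtain
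$$P_n(X\in I,\ 1-F(Y)\le z)\le C\{\min(z,h\sqrt z)+m\}.$$
So these observations contribute at most
$$C\sum_z\mathcal E(z)\{\min(z,h\sqrt z)+m\},$$
where $z$ runs over the $O(L)$ numbers $2^{-j}$ in $[h\delta/(3M),1]$. By (4), $m\sum_z\mathcal E(z)\le Cm\le Ch\delta$.

For the rest of the sum, split at $z=h^2$. If $\nu<\infty$, then $1/2<\tau<1$, and
$$\sum_z\mathcal E(z)\min(z,h\sqrt z)\le C\{\varepsilon h^{2-2\tau}+mL\}\le C\{\varepsilon h^{1-1/\nu}+h\delta\}.$$
If $\nu=\infty$, then $\mathcal E(z)\le C\varepsilon z^{-1/2}$, and the same sum is at most $C\varepsilon h\log(e/h)\le C\varepsilon\sqrt h$. In both cases (5) completes the proof. ∎

**Proof of Proposition 3.1.** For $|I|\le h$ and $y\le+\infty$, we have
$$\Big|\frac{\gamma_n}n\sum_iW_i\mathbf 1\{X_i\in I,\ Y_i\le y\}-\int_IF_1(x,y)\,dx\Big|\le Ch\rho.\tag{16}$$
Indeed, Lemmas 5.4 and 5.5 allow us to replace $\gamma_nW_i$ by $w(Y_i)\mathbf 1\{y^-\le Y_i\le y^+\}$. Since $w(y^-)\le B$, Lemma 5.2(ii) allows us to replace $P_n$ by $P$. Lemma 5.3 and (2) then remove the cut-offs.

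For an interval of length $th$, subdivision gives (16) with an extra factor $1+t$. Let $K_0$ be one of the two components in (K1). It equals $\int_0^{\|K_0\|_\infty}\mathbf 1\{K_0>t\}\,dt$, and its level sets are intervals whose lengths integrate to $\int K_0$. Consequently, for all $x$ and $y$,
$$\Big|\frac{\gamma_n}{nh}\sum_iW_iK\Big(\frac{x-X_i}h\Big)\mathbf 1\{Y_i\le y\}-\int K(u)F_1(x-hu,y)\,du\Big|\le C\rho.$$
By Taylor's formula, (K1) and (D1), the integral is within $Ch^s$ of $F_1(x,y)$.

Now divide by the same expression at $y=+\infty$, where $F_1(x,\infty)=v(x)\ge1/M$ on $\Omega$. The factor $\gamma_n$ cancels, and the result follows. ∎

**Proof of Theorem 3.1.** Let $\hat F_n^0$ be the estimator with $b=0$. Then $\hat F_n(y|x)=\int\hat F_n^0(y-bt|x)\,dH(t)$. By Proposition 3.1, $\hat F_n$ is uniformly within $C(\rho+h^s)$ of
$$F^b(y|x)=\int F(y-bt|x)\,dH(t),$$
which is nondecreasing in $y$. By (K2) and (D2), $|F^b(y|x)-F(y|x)|\le Cb^2\le Ch^s$ whenever $|y-q_p(x)|\le1/(2M)$.

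Put $t_n=C'(\rho+h^s)$ with $C'$ large, and note that $t_n\to0$. For every $y\le q_p(x)-t_n$,
$$\hat F_n(y|x)\le F^b(q_p(x)-t_n|x)+C(\rho+h^s)\le p-t_n/M+C(\rho+h^s)<p.$$
In the same way, $\hat F_n(q_p(x)+t_n|x)>p$. Thus $|\hat q_{p,n}(x)-q_p(x)|\le t_n$, uniformly in $x$ and $p$. The probability bound is that of Lemma 5.2. ∎

**Proof of Theorem 3.2.** Write $\mathrm{KL}$ for the Kullback–Leibler divergence. We use two standard testing bounds (Tsybakov [18], Theorems 2.2 and 2.5). Suppose that $\mathcal P$ contains models with sample laws $\mathbf P_0,\dots,\mathbf P_J$ whose quantile curves are pairwise at least $cr_n$ apart in the supremum norm on $\Omega$. Then $r_n$ is a lower rate in each of two cases:

- $J=1$ and $\mathrm{KL}(\mathbf P_1,\mathbf P_0)\le1$;
- $J\ge2$ and $\max_j\mathrm{KL}(\mathbf P_j,\mathbf P_0)\le\frac1{10}\log J$.

*Step 1: the marginal laws.* In the reference model, $\mathcal X$ has the standard normal density $v_0$, and $\mathcal Y$ is uniform on $(0,1)$ and independent of $\mathcal X$. Define
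$$G(\Psi(u))=Q(1)/Q(u),\qquad 0<u\le1,$$
and extend $G$ to a continuous df. Then $\mu=Q(1)$. Under the observed law $P_0$, the variable $X$ has density $v_0$, and $\Psi^{-1}(Y)$ is uniform and independent of $X$. This $G$ is kept throughout.

Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)$, with $0\le\varphi\le1=\varphi(0)$. Put $u_0=\Psi^{-1}(p_0/2)$. For $x_0\in\Omega$, $\lambda\in[0,1]$ and a function $0\le\psi\le1$ supported in $(0,u_0]$, let
$$g(x,y)=\varphi\Big(\frac{x-x_0}h\Big)\psi(\Psi^{-1}(y)),\qquad \Delta=\lambda\int\psi Q.$$
Multiply the population density by $1+\lambda g$ and renormalize. The observed law becomes
$$P_{\lambda g}=\frac{1+\lambda g}{1+\lambda P_0g}\,P_0.$$

Suppose that $\Delta\le h^s$. We check the assumptions for a large fixed $M$.

- Condition (D1) holds because the bump in $F_1(\cdot,y)$ has width $h$ and amplitude at most $h^s$, and because $\mu\ge Q(1)/2$.
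- For $p_0/2\le y\le1$ we have $F(y|x)=(y+\Delta\varphi)/(1+\Delta\varphi)$, with $\varphi$ evaluated at $(x-x_0)/h$. This gives (D2).
- For $y=\Psi(u)$ we have $F_1(x,y)\le2v_0(x)\Psi(u)$ and $F_1^*(x,y)\ge v_0(x)u/2$. Since $v_0\le1$ and $\Psi$ is concave, $F_1\le4\Psi(F_1^*)$. This gives (G).

The quantile curve of this model is
$$q_p(x)=p-(1-p)\,\Delta\,\varphi\Big(\frac{x-x_0}h\Big).\tag{17}$$

*Step 2: independent observations.* Put
$$\delta_1=\frac L{nh},\qquad D_1=\Big(\delta_1\int Q_{\delta_1}^2\Big)^{1/2}.$$
Then $D_1\ge\max\{\Psi(\delta_1),\sqrt{\delta_1}\}$. Take $\psi=\delta_1Q_{\delta_1}\mathbf 1_{(0,u_0]}/D_1$, so that $\psi\le1$ and $\int\psi^2\le\delta_1$. The function $Q_{\delta_1}Q$ is nonincreasing and has integral $\int Q_{\delta_1}^2$. Hence $\int\psi Q\ge u_0D_1$.

Choose $J\ge c/h\ge cn^\eta$ centres in $\Omega$, spaced $h$ apart, and let $\lambda=c_1\min\{1,h^s/\int\psi Q\}$. Bounding the divergence by the $\chi^2$ distance, we get for each centre
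$$\mathrm{KL}(P_{\lambda g}^{\otimes n},P_0^{\otimes n})\le n\lambda^2P_0g^2\le c_1^2nh\delta_1=c_1^2L.$$
This is at most $\frac1{10}\log J$ if $c_1$ is small. These independent models satisfy (M) for every $\nu$. By (17),
$$\min\{h^s,D_1\}\ \text{ is a lower rate.}\tag{18}$$
This step does not involve $k$. Taking $h=(L/n)^{1/(2s+1)}$ in it shows that $(L/n)^{s/(2s+1)}$ is a lower rate.

Since $\delta\ge\delta_1$, Jensen's inequality gives $\int Q_\delta^2\le\int Q_{\delta_1}^2$. If $\nu=\infty$, we also have $\delta\le C\delta_1$, and so $\rho\le CD_1$. This proves the theorem for independent data.

*Step 3: dependent observations.* Let $\nu<\infty$ and $0<t\le h$. Take one centre and $\psi=\mathbf 1_{(0,t]}$. Put $\pi=P_0g$, so that $cht\le\pi\le ht\le h^2$. Define
$$P^{(1)}=\frac g\pi P_0,\qquad P^{(0)}=\frac{1-g}{1-\pi}P_0,\qquad \vartheta=\frac{(1+\lambda)\pi}{1+\lambda\pi}\in[\pi,(1+\lambda)\pi].$$
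Then $P_{\lambda g}=(1-\vartheta)P^{(0)}+\vartheta P^{(1)}$, and the two components do not depend on $\lambda$.

Let $\zeta_1$ be Bernoulli($\vartheta$). At each later time, redraw $\zeta_i$ from this law with probability $\pi^{1/\nu}$, and otherwise set $\zeta_i=\zeta_{i-1}$. Given the chain, draw the $Z_i$ independently with laws $P^{(\zeta_i)}$. The resulting sequence is stationary with marginal law $P_{\lambda g}$.

We check (M). By the Markov property, the covariance of a past event and a future event at distance $j$ equals that of two $[0,1]$-valued functions of $\zeta_l$ and $\zeta_{l+j}$. Hence
$$\alpha(j)\le\vartheta(1-\pi^{1/\nu})^j\le2\pi e^{-j\pi^{1/\nu}}\le2\nu^\nu j^{-\nu}.$$
The density of $X$ is at most $2$ under $P^{(0)}$, and at most $C/h$ under $P^{(1)}$. So $(X_1,X_{1+j})$ has a density bounded by $4+C\vartheta/h^2\le C$.

Now compare this model with the one for $\lambda=0$. The redraw times have the same law in both, and the expected number of draws is at most $1+n\pi^{1/\nu}$. Revealing these times and the draws can only increase the divergence. With $\delta_2=n^{-\nu/(\nu+1)}/h$, we obtain
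$$\mathrm{KL}\le(1+n\pi^{1/\nu})\frac{(\vartheta-\pi)^2}{\pi(1-\pi)}\le2\lambda^2\{1+(t/\delta_2)^{2\tau}\}.$$
This is at most $1$ for $\lambda=\frac12\min\{1,(\delta_2/t)^\tau,h^s/\Psi(t)\}$. By (17), for any choice of $t=t_n\in(0,h]$,
$$\min\{h^s,\ \Psi(t),\ \Psi(t)(\delta_2/t)^\tau\}\ \text{ is a lower rate.}\tag{19}$$

*Step 4: comparison with $\rho$.* If $\delta_2\ge h$, take $t=h$. Since $\Psi(h)\ge h\ge h^s$, the minimum in (19) equals $h^s$, which suffices.

If $\delta_2<h$, then (19) yields $\min\{h^s,D_2\}$, where
$$D_2=\max_{\delta_2\le t\le h}\Psi(t)(\delta_2/t)^\tau.$$
We have $\delta_2\le\delta\le2L^5\delta_2$. Therefore $\Psi(\delta)\le2L^5D_2$, and $Q_\delta(u)\le\Psi(u\vee\delta_2)/(u\vee\delta_2)$. It follows that
$$\frac L{nh}\int_0^h\frac{Q_\delta^2(u)}{(hu)^{1/\nu}}\,du=L\delta_2^{2\tau}\int_0^hQ_\delta^2(u)\,u^{1-2\tau}du\le L\Big\{C\Psi(\delta_2)^2+D_2^2\int_{\delta_2}^h\frac{du}u\Big\}\le CL^2D_2^2.$$
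Thus $\rho\le C(D_1+L^5D_2)$. For each $n$, use the better of the constructions behind (18) and (19). This completes the proof. ∎

**Proof of Corollary 3.1.** Take $Q=1$ on $(0,1]$, enlarging $M$ if necessary. Then
$$V=1+\frac{h^{1-2/\nu}}{1-1/\nu}\le3,$$
and the condition on $h$ gives $\delta\le2\sqrt{L/(nh)}$. Theorem 3.1 yields (1) for $\hat q_{p,n}$.

Suppose now that $G_n(a_F)>0$. Multiply the weights $1/G_n(Y_i)$ of $q_{p,n}$ by the positive constant $\gamma_nG_n(y^+)$, which does not change the estimator. Since $G_n(y)=\hat G_n(y)G_n(y^+)$ for $y\le y^+$, the new weights equal $\gamma_nW_i$ when $y^-\le Y_i\le y^+$.

The other weights are bounded. For $Y_i>y^+$ they are at most $\gamma_n\le2$. For $Y_i\le y^+$ we use Lemma 5.4, since $G(a_F)>0$ implies $[a_F,y^+]\subset J^*$ for large $n$. An interval of length $h$ contains fewer than $2k$ trimmed observations. Restoring them therefore changes (16) by at most $Ck/n=Ch\delta$, and the proofs of Proposition 3.1 and Theorem 3.1 apply unchanged.

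If $b_G<b_F$, Lemma 5.3 gives $y^+\ge b_G$ for large $n$. Then $G_n(a_F)=\hat G_n(a_F)>0$. ∎

**Proof of Corollary 3.2.** Take $k$ minimal, and note that $Q_\delta(u)\asymp(u\vee\delta)^{-\theta}$ on $(0,1]$.

If $\nu=\infty$, then $\delta\asymp L/(nh)$. The quantity $\rho$ has order $\delta^{1/2}$, $(\delta\log(1/\delta))^{1/2}$ or $\delta^{1-\theta}$, according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$. Solving $h^s\asymp\rho$ and applying the two theorems gives (i).

Let $\nu<\infty$. A solution of $h^s=\rho$ satisfies $\delta\le\Psi(\delta)\le h^s\le h$. For $\delta\le h$, evaluating (3) shows that $\rho$ equals, up to powers of $L$,
$$(nh)^{-1/2}+n^{-1/2}h^{-\theta-1/\nu}+\big(n^{\nu/(\nu+1)}h\big)^{\theta-1}.$$
Balancing each term with $h^s$ gives the three exponents $r_1,r_2,r_3$, in the order displayed in (ii). The two theorems then give $r=\min(r_1,r_2,r_3)$.

Clearly $r_1\le r_2$ exactly when $\theta+1/\nu\le1/2$. With $z=1-\theta$, the inequality $r_2\le r_3$ is equivalent to $(z-s)(z-\tau)\le0$. Since $z<s$, this means $\theta\le\frac12-\frac1{2\nu}$. These two comparisons give the three cases.

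Finally, suppose that $\theta+1/\nu\le1/2$. Then $V\le C(1+h^{1-2\theta-2/\nu})\le C$, and $r_3>r_1$. For $h=(L/n)^{1/(2s+1)}$, the term $\Psi(\delta)$ is therefore negligible and $\rho=O(h^s)$. This matches the lower rate $(L/n)^{s/(2s+1)}$ of Theorem 3.2. ∎

## References

[1] Benziadi F, Bouazza I (2022) Consistency result of recursive conditional distribution estimate for dependent data under left truncation, with applications to the conditional quantile. Bull Inst Math Acad Sinica (N.S.) 17:53–81.

[2] Bosq D (1998) Nonparametric Statistics for Stochastic Processes, 2nd edition. Springer, New York.

[3] Chemerik H, Guessoum Z (2025) Conditional quantile estimation under LTRC model with functional regressors. Pak J Stat Oper Res 21:631–652.

[4] Chen K, Chao MT, Lo SH (1995) On strong uniform consistency of the Lynden-Bell estimator for truncated data. Ann Statist 23:440–449.

[5] Dedecker J, Kroll M, Merlevède F, Wendler M (2026) The empirical process of strongly mixing data. arXiv:2612.26461.

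[6] Hansen BE (2008) Uniform convergence rates for kernel estimation with dependent data. Econometric Theory 24:726–748.

[7] Helal N, Ould-Saïd E (2016) Kernel conditional quantile estimator under left truncation for functional regressors. Opuscula Math 36:25–48.

[8] Khan S, Tamer E (2010) Irregular identification, support conditions, and inverse weight estimation. Econometrica 78:2021–2042.

[9] Lai TL, Ying Z (1991) Estimating a distribution function with truncated and censored data. Ann Statist 19:417–442.

[10] Lemdani M, Ould-Saïd E, Poulin N (2009) Asymptotic properties of a conditional quantile estimator with randomly truncated data. J Multivariate Anal 100:546–559.

[11] Liang HY, de Uña-Álvarez J (2011) Conditional quantile estimation with auxiliary information for left-truncated and dependent data. J Statist Plann Inference 141:3475–3488.

[12] Lynden-Bell D (1971) A method of allowing for known observational selection in small samples applied to 3CR quasars. Monthly Notices Roy Astron Soc 155:95–118.

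[13] Ma X, Wang J (2020) Robust inference using inverse probability weighting. J Amer Statist Assoc 115:1851–1860.

[14] Mehrabi M, Wager S (2024) Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

[15] Ould-Saïd E, Yahia D, Necir A (2009) A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data. Electron J Statist 3:426–445. Conditions and numbering are quoted from arXiv:0810.1156.

[16] Rio E (2017) Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin.

[17] Stute W, Wang JL (2008) The central limit theorem under random truncation. Bernoulli 14:604–622.

[18] Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer, New York.

[19] Woodroofe M (1985) Estimating a distribution function with truncated data. Ann Statist 13:163–177.
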